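# Optimal Error Exponents for Correcting an Approximate Generator under Two-Sided Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator $\gamma$ that approximates a Gibbs distribution $\mu$ is usually corrected by the Metropolis–Hastings rule. This paper asks how fast any correction can converge. Error is the worst-case total variation distance after $n$ black-box evaluations of the unnormalized weight $\mu/\gamma$, over finite state spaces of any size, as $n\to\infty$ with the bounds on $\gamma/\mu$ fixed. If $|\gamma/\mu-1|\le\delta\le 1/2$, the optimal error falls by the factor $\delta/(1+\sqrt{1+\delta})^2$ per evaluation, against $\delta$ for Metropolis–Hastings. If the weights vary by a factor of at most $R$, the optimal exponent is found for every $R$. It changes form at $R=9$ and is asymptotically 8 times the Metropolis–Hastings exponent. If $1/W\le\gamma/\mu\le\beta<\infty$, the best possible gain in the exponent tends to $\pi^2/2$ as $W$ and $\beta$ grow. All upper bounds on the error come from rules that choose one of $n$ independent candidates.

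## 1 Introduction

The correction of an approximate generator will be reduced to an extremal problem for polynomials. Every sampling procedure will be shown to produce a polynomial that equals one at the origin and is small at the possible values of the normalizing constant. Conversely, such polynomials will be turned into a rule for choosing among candidates. The extremal problem will then be solved exactly for two classes of generators and asymptotically for a third.

Bilbro [1] studied stochastic relaxation with an arbitrary positive generator $\gamma$, corrected by the rule of Hastings [5]. His Theorem 4 assumes that $\gamma$ has relative error at most $\delta<1/2$ with respect to the Gibbs distribution $\mu$. It gives convergence in continuous time with characteristic time $1/(1-2\delta)$. The question taken up here is how much accuracy each candidate can buy under such a hypothesis if the correction is unrestricted.

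The Metropolis–Hastings rule itself is now well understood. With independent candidates its exact rate is $1-\min(\gamma/\mu)$ per candidate [7, 14], which is $\delta$ in the worst case under Bilbro's hypothesis. Unbounded weights are treated in [2, 4]. Two recent papers show that the rule is optimal under a one-sided bound. Among rules that return one of $n$ candidates, the least worst-case error over all pairs with $\mu\le W\gamma$ is $(1-1/W)^n$, and Metropolis–Hastings attains it ([13, Corollary 1], [6, Proposition 4]). It is also shown in [6] that, for fixed $n$, the order at which its error vanishes as $\gamma$ approaches $\mu$ cannot be improved uniformly.

Bilbro's hypothesis is two-sided, and this changes the answer. The table lists the worst-case exponents $L$, for an error of $e^{-Ln+o(n)}$. The last column is proved in Theorems 3 to 5.

| Hypothesis | Metropolis–Hastings | Best possible |
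|---|---|---|
| Weight ratio at most $R\le 9$ | $\log\frac{R}{R-1}$ | $\log\frac{\sqrt R+1}{\sqrt R-1}$ |
| Weight ratio at most $R$, as $R\to\infty$ | $\sim 1/R$ | $\sim 8/R$ |
| Relative error at most $\delta\le\frac12$ | $\log\frac1\delta$ | $\log\frac{(1+\sqrt{1+\delta})^2}{\delta}$ |
| $1/W\le\gamma/\mu\le\beta$, as $W,\beta\to\infty$ | $\sim 1/W$ | $\sim \pi^2/(2W)$ |

In every row $n\to\infty$ first. The last row shows that the one-sided optimality results depend on letting the hardest target change with $n$.

Several tools are borrowed. Acceptance probabilities are treated as polynomials in query complexity [9] and in the theory of Bernoulli factories [8]. Unbiased estimation of a Chebyshev approximation is used in [15], and complex analysis is applied to polynomials with bounded coefficients in [3, 11]. The function in Lemma 1 was found by the hodograph method of seepage theory [10]. Standard facts about subharmonic functions are taken from [12].

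## 2 Development of the general theory

An *instance* is a finite set $S$ with a positive distribution $\gamma$ and a positive weight function $w$. Its target is

$$\mu(x)=\frac{w(x)\gamma(x)}{Z},\qquad Z=\sum_x w(x)\gamma(x).$$

For finite $R,W,\beta>1$, define the classes

$$\mathcal B(R):\ w_{\max}\le Rw_{\min},\qquad\quad \mathcal A(W,\beta):\ \frac{w_{\max}}{W}\le Z\le\beta w_{\min}.$$

The second condition says that $1/W\le\gamma/\mu\le\beta$. Since $w_{\min}\le Z\le w_{\max}$,

$$\mathcal B(\min(W,\beta))\subset\mathcal A(W,\beta)\subset\mathcal B(W\beta).\tag{1}$$

Bilbro's hypothesis is the class $\mathcal A(1/(1-\delta),1+\delta)$. He lets the generator depend on the current state, but such a generator becomes an independent one when that state is held fixed.

A *procedure* with budget $n$ knows $S$ and $\gamma$. It evaluates $w$ at up to $n$ states, chosen adaptively and with randomization, and returns any state. Let $e_n(\mathcal C)$ be the infimum, over procedures, of the worst total variation distance between the output and $\mu$ on the class $\mathcal C$. Let $L^-(\mathcal C)$ and $L^+(\mathcal C)$ be the lower and upper limits of $n^{-1}\log(1/e_n(\mathcal C))$, and write $L(\mathcal C)$ when they agree.

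A *selection rule* is a procedure that draws independent candidates from $\gamma$ and returns one of them, using only the ratios of their weights.

For $0<a<b$ and complex $z$, write $z=a+(b-a)p$ and $p=\sin^2(\varphi/2)$. Define

$$N_{ab}(z)=|p|+|1-p|=\cosh(\operatorname{Im}\varphi)\ \ge 1.\tag{2}$$

### 2.1 A limit on every procedure

**Theorem 1:** Let $K\subset[a,b]$ be a closed interval of positive length. Suppose $\mathcal C$ contains every instance with uniform $\gamma$, weights in $\{a,b\}$, and $Z\in K$. Put $C=2b/a$. Then for every $n$ there is a polynomial $Q$ with

$$Q(0)=1,\qquad |Q|\le CN_{ab}^{\,n+2}\ \text{ on }\mathbb C,\qquad |Q|\le Ce_n(\mathcal C)\ \text{ on }K.\tag{3}$$

**Proof:** For each $m>n$, take a procedure with worst-case error at most $e_n+1/m$ and run it on $m$ states with uniform $\gamma$. Give each state, independently, weight $b$ with probability $p$ and weight $a$ otherwise. Let $S_b$ be the set of states of weight $b$.

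Make the procedure evaluate its own output, and pad it so that exactly $n+1$ distinct states are evaluated. The answers are then independent Bernoulli trials, independent of the internal randomness. Hence the output lies in $S_b$ with probability

$$F_m(p)=\sum_{\sigma\in\{0,1\}^{n+1}}f_{m,\sigma}\,p^{|\sigma|}(1-p)^{n+1-|\sigma|},\qquad 0\le f_{m,\sigma}\le1,$$

where the coefficients do not depend on $p$. Along a subsequence they converge, giving a polynomial $F$ with $|F(p)|\le(|p|+|1-p|)^{n+1}$ on $\mathbb C$.

Suppose $z=a+(b-a)p$ is interior to $K$. As $m\to\infty$, the instance belongs to $\mathcal C$ with probability tending to one, and $\mu(S_b)\to bp/z$ in probability. Therefore $|F(p)-bp/z|\le e_n$, and by continuity this holds throughout $K$. Set

$$Q(z)=\frac{b-a}{ab}\,\bigl(zF(p)-bp\bigr).$$

At $z=0$ one has $p=-a/(b-a)$, so $Q(0)=1$. Both bounds in Equation 3 follow from $|z|\le bN_{ab}(z)$. □

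### 2.2 Algorithm

For the converse, suppose a real polynomial $Q_{ab}$ of degree at most $n$, with $Q_{ab}(0)=1$, is given for each interval $[a,b]$. Where $Q_{ab}$ is small, the polynomial $(1-Q_{ab}(z))/z$ approximates $1/z$. Two obstacles remain: the range of the weights is unknown, and the resulting selection probabilities may be negative. A telescoping sum over clipped weights removes the first. A short Metropolis run, averaged over orderings, removes the second.

Put $h=e^{1/n}$. For $i,j\ge0$ put $a_i=h^{-i-1}$ and $b_j=h^{j+1}$, and define

$$c_{ij}(u)=\max(a_i,\min(u,b_j)),\qquad P_{ij}(z)=\frac{1-Q_{a_ib_j}(z)}{z}.$$

For a polynomial $P$ of degree at most $n$, obtain $\hat P(u_1,\dots,u_n)$ by replacing each $z^l$ with the average of the products of $l$ distinct arguments. If the arguments are independent with mean $z$, then $\mathbb E\hat P=P(z)$.

**Algorithm A**

Given $n$, $k$ and the polynomials, draw a list of $n'=n+k+3$ independent candidates. Masses below are attached to the members of this list.

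1. For each of the $n'$ cyclic shifts of the list, name the candidates in order $X_0,\dots,X_n,X',X'',Y_1,\dots,Y_k$.

   (a) Scale the weights so that $w(X_0)=1$. Put $u_l=w(X_l)$ for $1\le l\le n$. Let $i^*,j^*$ be the least indices for which $[a_{i^*},b_{j^*}]$ contains every $u_l$.

   (b) With $i'\in\{i-1,i\}$ and $j'\in\{j-1,j\}$, omitting negative indices, compute
   $$T=\sum_{i=0}^{i^*}\sum_{j=0}^{j^*}\sum_{i',j'}(-1)^{i-i'+j-j'}\,\hat P_{ij}\bigl(c_{i'j'}(u_1),\dots,c_{i'j'}(u_n)\bigr).\tag{4}$$

   (c) Place the signed mass $\theta=w(X')T$ on $X'$ and the mass $1-\theta$ on $X''$.

   (d) For $l=1,\dots,k$, move the fraction $\min(1,w(Y_l)/w(X))$ of the mass on each candidate $X$ to $Y_l$.

2. Average the $n'$ resulting mass vectors.
3. If the average is nonnegative, return a candidate drawn from it. Otherwise return the first candidate.

### 2.3 Convergence

For the class $\mathcal B(R)$ put $K_{ab}=[a,b]$. For the class $\mathcal A(W,\beta)$ put $R=W\beta$ and

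$$K_{ab}=[a,b]\cap\left[\frac{b}{hW},\ h\beta a\right].$$

**Theorem 2:** Fix either class $\mathcal C$. Suppose that for all large $n$, whenever $h^2\le b/a\le h^2R$,

$$|Q_{ab}|\le\Gamma_nN_{ab}^{\,n}\ \text{ on }\mathbb C,\qquad |Q_{ab}|\le\eta_n\ \text{ on }K_{ab},\tag{5}$$

where $1\le\Gamma_n=e^{o(n)}$. Take $k=\lceil\sqrt{n\log(n\Gamma_n)}\,\rceil$. Then Algorithm A uses $n+o(n)$ candidates, and for large $n$ its output law $\nu$ satisfies, uniformly on $\mathcal C$,

$$\max_x\left|\frac{\nu(x)}{\mu(x)}-1\right|=O(n^2\eta_n).$$

In particular, $\eta_n\le e^{-Ln+o(n)}$ implies $L^-(\mathcal C)\ge L$.

**Proof:** Implied constants depend only on $R$. Fix one cyclic shift, condition on $X_0$, and scale the weights as in step (a).

*The mean of $T$.* Let $I,J$ be the least indices with $a_I\le w_{\min}$ and $b_J\ge w_{\max}$. Then $I,J\le n\log R$. For $i\le I$ and $j\le J$,

$$a_i\ge w_{\min}/h,\qquad b_j\le hw_{\max},\tag{6}$$

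so Equation 5 applies to $[a_i,b_j]$.

If $i>i^*$, clipping at $a_i$ or at $a_{i-1}$ changes no $u_l$, and the terms $i'=i$ and $i'=i-1$ cancel. The same is true for $j>j^*$. The limits in Equation 4 may therefore be replaced by the nonrandom limits $I,J$.

Let $Z_{ij}$ be the mean of $c_{ij}(w)$ under $\gamma$, so that $Z_{IJ}=Z$. In every term $Z_{i'j'}\in K_{a_ib_j}$. This is clear for $\mathcal B(R)$. For $\mathcal A(W,\beta)$, take means in the pointwise inequalities

$$w\,\frac{\min(b_{j'},w_{\max})}{w_{\max}}\ \le\ c_{i'j'}(w)\ \le\ w\,\frac{\max(a_{i'},w_{\min})}{w_{\min}}.$$

With Equation 6 this gives $b_j/(hW)\le Z_{i'j'}\le h\beta a_i$.

Apart from its sign, each term of Equation 4 has mean $P_{ij}(Z_{i'j'})$, which is within $h\eta_n/w_{\min}$ of $1/Z_{i'j'}$. The signed sum of these reciprocals telescopes to $1/Z_{IJ}$. There are $O(n^2)$ terms, so

$$\bigl|1-Z\,\mathbb E[T\mid X_0]\bigr|=O(n^2\eta_n).\tag{7}$$

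*The size of $T$.* Fix $i\le I$ and $j\le J$, and drop the subscripts. Put $r=(b-a)/n\ge2a/n^2$. For $|z|\ge r$ one has $|P|\le2\Gamma_nN^n/r$. On the disc $|z|\le r$ the function $N$ varies by at most $4/n$, so $N^n$ varies by a factor of at most $e^4$. By the maximum principle,

$$|P|\le AN^n\ \text{ on }\mathbb C,\qquad A=e^4n^2\Gamma_n/a.$$

Let $\alpha_l$ be the value of $\hat P$ when $l$ arguments equal $b$ and the rest equal $a$. Independent two-valued arguments give the polynomial identity

$$P(z)=\sum_l\alpha_l\binom nl p^l(1-p)^{n-l}.$$

Substituting $p=\xi/(1+\xi)$ yields $\bigl|\sum_l\alpha_l\binom nl\xi^l\bigr|\le A(1+|\xi|)^n$. For $0<l<n$, Cauchy's estimate on $|\xi|=l/(n-l)$ gives

$$|\alpha_l|\binom nl\left(\frac ln\right)^l\left(1-\frac ln\right)^{n-l}\le A.$$

A binomial probability at its mode is at least $1/(n+1)$, so $|\alpha_l|\le(n+1)A$. This also holds for $\alpha_0=P(a)$ and $\alpha_n=P(b)$. Since $\hat P$ is affine in each argument, the bound holds on all of $[a,b]^n$. Summing the $O(n^2)$ terms shows that for every sample

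$$|\theta|=O(n^5\Gamma_n).\tag{8}$$

*Positivity.* The mass in step (c) is a unit mass on $X''$ plus $\theta$ times a difference of two unit masses. Each move in step (d) sends at least the fraction $1/R$ of every mass to one common candidate. So the unit mass ends as a probability vector with at least $1/R$ on $Y_k$. The $\ell^1$ norm of the difference shrinks by at least the factor $1-1/R$ at each move.

Every candidate is $Y_k$ in one cyclic shift. By Equation 8, every entry of the average is thus at least

$$\frac1{Rn'}-O(n^5\Gamma_n)\left(1-\frac1R\right)^k.$$

The choice of $k$ gives both $k=o(n)$ and $k/\log(n\Gamma_n)\to\infty$. For large $n$ all entries are therefore positive, and the fallback in step 3 is never used.

*The output law.* All shifts have the same distribution. Hence $\nu$ is the expected signed measure that one shift places on $S$. After step (c), given $X_0$, this expectation is

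$$\mu+\bigl(1-Z\,\mathbb E[T\mid X_0]\bigr)(\gamma-\mu).$$

Its relative error is $O(n^2\eta_n)$, by Equation 7 and $\gamma/\mu\le R$. In expectation each move in step (d) applies the Metropolis–Hastings kernel. That kernel is reversible with respect to $\mu$, so it averages densities relative to $\mu$ and cannot increase the largest relative error. □

## 3 Application to three classes of generators

### 3.1 Bounded weight ratio

The class $\mathcal B(R)$ arises whenever the generator omits a bounded part of the energy. For example, in the pixel update of [1] at unit temperature, with the likelihood as generator, eight clique potentials of depth $\Delta$ give $R=e^{8\Delta}$.

Define

$$t_R=\log\frac{\sqrt R+1}{\sqrt R-1},\qquad s_R=\inf_{y>t_R}\frac{\log\cosh y}{y-t_R}.\tag{9}$$

Equivalently, $s_R$ is the largest $s\in(0,1]$ with $\Lambda(s)\le st_R$, where

$$\Lambda(s)=\sup_y\,(sy-\log\cosh y)=\tfrac12(1+s)\log(1+s)+\tfrac12(1-s)\log(1-s).$$

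The ratio $\Lambda(s)/s$ increases strictly and continuously from $0$ to $\log2$. Hence $s_R$ is continuous and nonincreasing in $R$, and $s_R=1$ exactly when $R\le9$. As $R\to\infty$, the expansion $\Lambda(s)\sim s^2/2$ gives $s_R\sim2t_R\sim4/\sqrt R$.

**Theorem 3:** For every $R>1$,

$$L(\mathcal B(R))=s_Rt_R.$$

This equals $t_R$ for $R\le9$ and is asymptotic to $8/R$ as $R\to\infty$. One selection rule, which does not depend on $R$, attains this exponent for every $R$.

**Proof:** When $b/a=R$, the point $z=0$ corresponds to $\varphi=it_R$ in Equation 2, because $\sinh^2(t_R/2)=1/(R-1)$. Real $\varphi$ corresponds to $z\in[a,b]$.

Apply Theorem 1 with $K=[a,b]=[1,R]$. As a function of $\varphi$, the polynomial $Q$ is entire and periodic. For $y>t_R$, Hadamard's three lines theorem on $0\le\operatorname{Im}\varphi\le y$ gives

$$1\le C\,e_n^{\,1-t_R/y}\,(\cosh y)^{(n+2)t_R/y}.$$

Thus $L^+\le t_R\log\cosh y/(y-t_R)$. Taking the infimum over $y$ gives $L^+\le s_Rt_R$.

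Conversely, for $r=b/a$ put $d=\lfloor ns_r\rfloor$ and

$$Q_{ab}(z)=\frac{\cos d\varphi}{\cosh dt_r}.$$

This is a Chebyshev polynomial of degree $d\le n$ with $Q_{ab}(0)=1$. Writing $y=|\operatorname{Im}\varphi|$, Equation 9 gives

$$|Q_{ab}|\le2e^{d(y-t_r)}\le2\cosh^ny.$$

So $\Gamma_n=2$ is admissible. On $[a,b]$, for $r\le h^2R$ and large $n$, monotonicity and continuity give

$$|Q_{ab}|\le2\exp\bigl(-(ns_{h^2R}-1)\,t_{h^2R}\bigr)=e^{-s_Rt_Rn+o(n)}.$$

Theorem 2 now applies. Neither the polynomials nor $k$ involve $R$. □

At $R=9$, for instance, the optimal worst-case error asymptotically halves with each candidate. The Metropolis–Hastings factor is $8/9$.

### 3.2 Small relative error

The next result covers the whole range of Bilbro's Theorem 4.

**Theorem 4:** If $1<W\le2$, $\beta>1$ and $M=\min(W,\beta)$, then $L(\mathcal A(W,\beta))=t_M$, and a selection rule attains this exponent. In particular, for the class $|\gamma/\mu-1|\le\delta$ with $0<\delta\le1/2$,

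$$\lim_{n\to\infty}e_n^{1/n}=\frac{\delta}{(1+\sqrt{1+\delta})^2}.$$

**Proof:** Equation 1 and Theorem 3 give $L^+\le t_M$.

For the converse put $c=\max(a,b/(hW))$. Every $z\in K_{ab}$ satisfies $z\ge c$, as well as $z\le b\le hWc$ and $z\le h\beta a\le h\beta c$. Hence $K_{ab}\subset[c,hMc]$. Let $z_1,\dots,z_n$ be the zeros of the Chebyshev polynomial of degree $n$ for that interval, and set

$$Q_{ab}(z)=\prod_l(1-z/z_l).$$

Then $|Q_{ab}|\le2e^{-nt_{hM}}=e^{-t_Mn+o(n)}$ on $K_{ab}$.

For $u\in\{a,b\}$ one has $0<u/z_l\le hW\le2h$, so $|1-u/z_l|\le2h-1\le h^2$. The identity

$$1-z/z_l=(1-p)(1-a/z_l)+p(1-b/z_l)$$

shows that each factor has modulus at most $h^2N_{ab}(z)$. So Theorem 2 applies with $\Gamma_n=e^2$.

Finally, $W=1/(1-\delta)$ and $\beta=1+\delta$ give $M=1+\delta$. □

Theorem 2 controls the largest relative error, which is the measure used in [1]. The same rate is therefore optimal in that measure as well.

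### 3.3 Large relative error

For large $W$ the extremal problem has a free boundary. Write $\zeta=x+iy$, and define

$$H(y)=\int_0^{|y|}\min\left(v,\frac\pi2\right)dv,\qquad D=\left\{|y|<\frac\pi2,\ \ x>\frac{2y}\pi\operatorname{artanh}\frac{2y}\pi\right\}.$$

By Green's formula, a $C^1$ function that is subharmonic on both sides of a smooth curve is subharmonic across it. This fact is used twice below.

**Lemma 1:** There is a continuous subharmonic function $U$ on $\mathbb C$, even in $y$ and $C^1$ off the ray $[1,\infty)$, such that:

1. $U=H(y)$ outside $D$, and in particular for $x\le0$.
2. $U\ge-\pi^2/8$ everywhere, with equality on $[1,\infty)$.
3. $U$ is harmonic on $D\setminus[1,\infty)$, and $U_x<0$ there.

Consequently $U$ is nonincreasing in $x$, and $U\le H(y)$.

**Proof:** Consider $f(\psi)=\psi\cot\psi$ on the strip $0\le\operatorname{Re}\psi\le\pi/2$. The derivative $f'=\cot\psi-\psi/\sin^2\psi$ is bounded there. Its real part is $0$ on the left edge and $-\pi/(2\cosh^2\tau)$ at $\psi=\pi/2+i\tau$. By the maximum principle $\operatorname{Re}f'<0$ in the open strip. Integrating $f'$ along segments shows that $f$ is injective there.

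On the edges,

$$f(i\tau)=\tau\coth\tau,\qquad f(\tfrac\pi2+i\tau)=\tau\tanh\tau-\tfrac{i\pi}2\tanh\tau.$$

These trace the ray $[1,\infty)$ and the curve $\partial D$. Also $f\to\infty$ at both ends of the strip. The image of the open strip is therefore a component of the complement of the ray and the curve. It contains $f(\pi/4)=\pi/4$, so it is $D\setminus[1,\infty)$.

Put

$$G(\psi)=\tfrac\pi4\bigl(2\psi+f'(\psi)\bigr),\qquad U(f(\psi))=\operatorname{Re}G(\psi)-\tfrac{\pi^2}8,$$

and set $U=H(y)$ outside $D$. The function $\operatorname{Re}G$ is bounded. It vanishes on the left edge, and on the right edge it equals

$$\tfrac{\pi^2}8(1+\tanh^2\tau)=\tfrac{\pi^2}8+\tfrac{y^2}2.$$

This gives continuity of $U$, and the maximum principle gives property 2. Symmetry under conjugation makes $U$ even in $y$.

Differentiation gives $G'=-\frac\pi2f'\cot\psi$, so

$$U_x-iU_y=-\tfrac\pi2\cot\psi.$$

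Since $\operatorname{Re}\cot\psi>0$ in the open strip, property 3 follows. On the right edge the same formula gives $U_x=0$ and $U_y=y$, which is the gradient of $H$. As $H$ is convex and $C^1$, the function $U$ is $C^1$ and subharmonic off the ray. On the ray it attains its minimum, so the submean inequality holds there too. □

**Theorem 5:** For all finite $W,\beta>1$,

$$L^-(\mathcal A(W,\beta))\ge\tfrac12\,y_W\tanh y_W,\qquad y_W=\pi\arcsin\frac1{\sqrt W}.\tag{10}$$

Every exponent below this bound is achieved by a selection rule that does not depend on $\beta$. Moreover,

$$W\,L^{\pm}(\mathcal A(W,\beta))\longrightarrow\frac{\pi^2}2\qquad\text{as }\min(W,\beta)\to\infty.$$

**Proof:** *A subharmonic function.* Fix $W'>W$ and put

$$g=2\arcsin(W'^{-1/2})<\pi,\qquad y_1=\pi g/2,\qquad \sigma=\tanh y_1,\qquad \kappa=\sigma/y_1.$$

For $\varphi=x+iy$ with $|x|\le\pi$, define

$$V(\varphi)=\kappa g^2\,U\!\left(\frac{|x|+iy}g\right),$$

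and extend $V$ with period $2\pi$. On $0<x<2\pi$, monotonicity of $U$ makes $V$ the maximum of the subharmonic functions $\kappa g^2U(\varphi/g)$ and $\kappa g^2U((2\pi-\bar\varphi)/g)$. Across $x=0$ it is $C^1$, because $U_x=0$ on the imaginary axis. So $V$ is subharmonic on $\mathbb C$.

Since $V$ is even and periodic, $u(\sin^2(\varphi/2))=V(\varphi)$ defines a continuous function $u(p)$. It is subharmonic off $\{0,1\}$, hence everywhere. It satisfies

$$u(0)=0,\qquad u=-\tfrac12y_1\tanh y_1\ \text{ on }[1/W',1],\qquad u(p)\le\log(|p|+|1-p|).\tag{11}$$

For the last inequality, note that $V\le\kappa g^2H(y/g)$. For $y\ge0$ the derivative of this bound is $\kappa\min(y,y_1)$, which is at most $\tanh y$ by concavity. Hence $V\le\log\cosh y$.

For $|y|>y_1$, the function $V$ is $\sigma|y|$ plus a constant. So $u$ is harmonic near infinity and equals $\sigma\log|p|+O(1)$ there. The Riesz representation gives a compactly supported probability measure $\rho$ with

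$$u(p)=\sigma\int\log|1-p/\xi|\,d\rho(\xi).$$

Here $\log|\xi|$ is integrable because $u(0)$ is finite.

*Polynomials.* Draw $\xi_1,\xi_2,\dots$ independently from $\rho$, and put

$$q_n(p)=\prod_{l\le\sigma n}(1-p/\xi_l).$$

Fix a realization for which the empirical measures converge weakly to $\rho$ and the averages of $\log|\xi_l|$ converge to their mean. Almost every realization has both properties.

For each $A$, the averages of $\max(\log|p-\xi_l|,-A)$ converge locally uniformly in $p$, by equicontinuity. As $A\to\infty$ their limits decrease to the continuous function $\int\log|p-\xi|\,d\rho$, locally uniformly by Dini's theorem. Therefore $n^{-1}\log|q_n|\le u+o(1)$ on compact sets. Outside a sufficiently large fixed disc, $|q_n|^{1/n}=O(|p|^\sigma)$ is at most $|p|$, since $\sigma<1$. Equation 11 now gives

$$|q_n|\le e^{o(n)}(|p|+|1-p|)^n\ \text{ on }\mathbb C,\qquad |q_n|\le e^{-\frac n2y_1\tanh y_1+o(n)}\ \text{ on }[1/W',1].$$

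Replacing the coefficients by their real parts preserves both bounds and the value $q_n(0)=1$.

Set $Q_{ab}(z)=q_n(z/b)$. Writing $z=(1-p)a+pb$ shows that $|z|+|b-z|\le bN_{ab}(z)$. Also $K_{ab}\subset[b/W',b]$ for large $n$. Thus Equation 5 holds, and neither the polynomials nor $\Gamma_n$ depend on $\beta$. Theorem 2 followed by $W'\downarrow W$ proves Equation 10. Its right side is asymptotic to $\pi^2/(2W)$.

*A comparison principle.* Fix $\lambda>1$ and $x_1\in(1,\lambda)$, and put

$$\tilde U(\zeta)=\lambda^2U\!\left(1+\frac{\zeta-x_1}\lambda\right).$$

For $x_2>x_1$, let $\Omega$ be the bounded open set where $x<x_2$ and the argument of $U$ lies in $D\setminus[1,\infty)$. Since $0<1-x_1/\lambda<1$, Lemma 1 gives $0\in\Omega$ and $\tilde U(0)<0$.

Let $v$ be subharmonic on $\mathbb C$ with

$$v\le y^2/2\ \text{ everywhere},\qquad v\le-\lambda^2\pi^2/8\ \text{ on }[x_1,x_2].\tag{12}$$

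Then $v\le\tilde U$ on $\partial\Omega$ except on the side $x=x_2$, where $v-\tilde U\le\lambda^2\pi^2/4$. Since $|y|\le\lambda\pi/2$ on $\overline\Omega$, the maximum principle gives

$$v\le\tilde U+\frac{\lambda^2\pi^2}2\,e^{(x-x_2)/(2\lambda)}\cos\frac y{2\lambda}\qquad\text{on }\Omega.$$

Choose $x_2$ so large that the right side is negative at $0$. There are then a disc about $0$ and a constant $c>0$ such that Equation 12 forces $v\le-c$ on that disc.

*The limit on every procedure.* Put $M=\min(W,\beta)$, and take $a=M^{-1/2}$, $b=W$ and $K=[1,1/a]$. Every $Z\in K$ satisfies $b/W\le Z\le\beta a$, so Theorem 1 supplies a polynomial $Q$. Define

$$z(\zeta)=a+(W-a)\sin^2\frac\zeta{\sqrt W},\qquad v_n(\zeta)=\frac W{4(n+2)}\log\frac{|Q(z(\zeta))|}C.$$

The function $v_n$ is subharmonic, and by Equations 2 and 3,

$$v_n\le\frac W4\log\cosh\frac{2y}{\sqrt W}\le\frac{y^2}2.$$

As $M\to\infty$, $z(\zeta)\to\zeta^2$ locally uniformly. Also $z$ vanishes at the point $\zeta_0=i\sqrt W\operatorname{arsinh}\sqrt{a/(W-a)}$, which tends to $0$. Fix $W$ and $\beta$ with $M$ so large that $z([x_1,x_2])\subset K$ and $\zeta_0$ lies in the disc.

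Since $Q(0)=1$, one has $v_n(\zeta_0)\to0$ as $n\to\infty$. For all large $n$ the second condition in Equation 12 must therefore fail. Equation 3 then gives

$$\frac{W\log e_n}{4(n+2)}>-\frac{\lambda^2\pi^2}8.$$

Hence $WL^+\le\lambda^2\pi^2/2$ for all large $M$. Letting $\lambda\downarrow1$ completes the proof. □

## 4 Conclusion

Under Bilbro's hypothesis the best worst-case convergence factor per evaluation is $\delta/(1+\sqrt{1+\delta})^2$, which is less than a quarter of the Metropolis–Hastings factor. For poor generators the exponent can be multiplied asymptotically by $8$ when the weight ratio is bounded, and by $\pi^2/2$ when $\gamma/\mu$ is bounded on both sides. No black-box procedure does better.

These are worst-case statements about high accuracy. The budget at which Algorithm A gains its advantage depends on the class, and the algorithm is not claimed to beat Metropolis–Hastings on every instance. The lower bounds use large unstructured state spaces, so they do not constrain methods that exploit the cliques of an image model. Two problems remain open here: the exact exponent of $\mathcal A(W,\beta)$ for fixed $W>2$, and the best rule at moderate budgets.
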